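# A Near-optimal Swap-regret Lower Bound for Two-agent Bandits in a Fixed Unknown General-sum Game

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study two agents who repeatedly play a fixed unknown general-sum game, with $K$ arms each and bandit feedback. Huang and Pan [2023] bound the swap regret over $T$ rounds by $O(K\sqrt{T\log(K/\delta)})$ with probability $1-\delta$, which leaves a gap of about $\sqrt K$ to the lower bound they cite. We show that the exponent of $K$ in their bound is optimal, even if a mediator chooses both arms and sees both rewards. With exact rewards and any horizon up to $K^{2-o(1)}$, every mediator has a game in which some agent's swap regret exceeds $T/\log^{18}K$ with probability $1-o(1)$. With Bernoulli rewards, the lower bound is $K^{1-o(1)}\sqrt T$ for every $T\ge K^2$. Both results follow from a query lower bound for two-agent correlated equilibria. Finding a distribution on which no swap function gains more than $1/\log^{18}K$ takes $K^{2-o(1)}$ payoff queries, although nearly linearly many suffice at any constant accuracy.

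## 1 INTRODUCTION

In a *multi-armed bandit*, a learner picks one of $K$ arms per round and sees only that arm's reward. In the model of *multi-agent bandits in an unknown general-sum game (MAB-UG)* of Huang and Pan [2023], several such learners act together, and each reward depends on all the chosen arms. The performance measure is the *swap regret*: what an agent could have gained by replacing each of her arms with another one throughout the play. It is small for all agents exactly when their empirical play is an approximate correlated equilibrium.

Huang and Pan give a high-probability bound of $O(K\sqrt{T\log(K/\delta)})$ for their algorithm LCE-IX. They compare it with the $\Omega(\sqrt{KT\log K})$ lower bound of Ito [2020] and leave the gap open.

There is reason to hope for a better bound in MAB-UG. Lower bounds for swap regret use an adversary who is free to keep changing the rewards. In MAB-UG the game can be fixed, and the other agents also want to reach an equilibrium. They could coordinate their exploration or return to any earlier situation. A lower bound against an adversary says nothing about such cooperation.

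Our main contribution is to show that cooperation does not lower the exponent of $K$, already with two agents.

- With exact rewards, reaching average swap regret $1/\log^{18}K$ takes $K^{2-o(1)}$ rounds (Corollary 5.4). LCE-IX needs $K^2\,\mathrm{polylog}\,K$ rounds, and reading the whole game takes $K^2$.
- With Bernoulli rewards, the swap regret is at least $K^{1-o(1)}\sqrt T$ for every $T\ge K^2$. Learning an $\epsilon$-correlated equilibrium takes $K^{2-o(1)}/\epsilon^2$ samples for all $\epsilon$ below a threshold $K^{-o(1)}$ (Theorem 5.5).

Here the accuracy of an equilibrium is measured against all swap functions (Definition 3.1).

Two difficulties arise. First, every distribution that the learner can find must violate the equilibrium conditions by $1/\mathrm{polylog}\,K$. A hidden path of best responses does not achieve this, since spreading the play along the path makes all incentives tiny. Second, scanning a row costs only $K$ queries, so any secret that affects a known row is soon found. We handle the first difficulty with a recursive game in which all chains of deviations are short. We handle the second with an identity that moves revealing rewards to hidden cells while preserving the total incentive to deviate.

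Sec. 2 discusses earlier work and Sec. 3 states the model. Sec. 4 constructs the game, Sec. 5 gives the lower bounds, and Sec. 6 concludes. The two main lemmas are proved in the Appendix.

## 2 RELATED WORKS

**Swap regret:** Blum and Mansour [2007] introduced the notion. Bandit upper bounds of order $K\sqrt T$, up to logarithms and for different versions of the regret, are due to Stoltz [2005], Ito [2020], Jin et al. [2022], Song et al. [2022] and Huang and Pan [2023]. Dagan et al. [2024] and Peng and Rubinstein [2024] proved lower bounds of order $\sqrt{KT}$, up to logarithms, against oblivious adversaries. Their adversaries traverse trees, which suggested the recursive shape of our game. Anagnostides et al. [2024] give computational lower bounds for regret minimization in games, whereas ours are information-theoretic.

**Query complexity of equilibria:** The closest upper bound is due to Peng and Rubinstein [2024] and Dagan et al. [2024], who find an $\epsilon$-correlated equilibrium with $K(\log K)^{\tilde O(1/\epsilon)}$ queries. Fearnley and Savani [2016] proved an $\Omega(K^2)$ bound for Nash equilibria of constant-sum games. It carries over to correlated equilibria, but requires accuracy of order $1/K$. Ganor and Karthik [2017] proved a communication lower bound linear in $K$ at inverse-polynomial accuracy. To our knowledge, no query lower bound of the form $K^{1+\Omega(1)}$ was known for two-agent correlated equilibria at accuracy $K^{-o(1)}$.

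**Techniques:** Certifying that a distribution is not an equilibrium by a Markov chain of deviations goes back to Hart and Schmeidler [1989] and Myerson [1997]. We borrow from Hart and Nisan [2018] the plan of making the total deviation gain positive except at a hidden profile. They use it with many agents and exponentially small error. Our simulation of noisy samples by a few exact queries is in the spirit of Ben-David and Blais [2020].

Table 1: Rounds or queries needed for an $\epsilon$-correlated equilibrium of a $K\times K$ game

| Rewards, accuracy | Upper bound | Lower bound |
|---|---|---|
| Exact, small constant $\epsilon$ | $K(\log K)^{\tilde O(1/\epsilon)}$ [Dagan et al., 2024; Peng and Rubinstein, 2024] | $K2^{\Omega(\epsilon^{-1/9})}$ (Corollary 5.4) |
| Exact, $\epsilon=1/\log^{18}K$ | $K^2$ | $K^{2-o(1)}$ (Corollary 5.4) |
| Exact, $\epsilon=O(1/K)$ | $K^2$ | $\Omega(K^2)$ [Fearnley and Savani, 2016] |
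| Bernoulli, $\epsilon\le K^{-o(1)}$ | $O(K^2\log K/\epsilon^2)$ [Huang and Pan, 2023] | $K^{2-o(1)}/\epsilon^2$ (Theorem 5.5) |

## 3 PROBLEM FORMULATION

### 3.1 THE TWO-AGENT MODEL

Agent 1 has $K$ arms called *rows*, and Agent 2 has $K$ arms called *columns*. A pair $(i,j)$ is a *cell*. A game assigns rewards $u_1(i,j),u_2(i,j)\in[0,1]$ to each cell.

A *learner* is a randomized algorithm that, in each round $t$, plays (or *queries*) a cell $(i_t,j_t)$ and observes both agents' rewards there. Any two MAB-UG algorithms together form a learner. We consider two kinds of rewards.

- With *exact rewards*, the reward tables of round $t$ are $u_n^t=u_n$.
- With *Bernoulli rewards*, all entries $u^t_n(i,j)$ are independent Bernoulli variables with means $u_n(i,j)$. This is a case of the oblivious time-varying rewards allowed by Huang and Pan [2023].

### 3.2 REGRET AND EQUILIBRIUM

The instantaneous swap regret of Agent 1 is
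$$R_1(T)=\max_{F}\sum_{t=1}^T\big(u_1^t(F(i_t),j_t)-u_1^t(i_t,j_t)\big),$$
where $F$ ranges over all maps from rows to rows. Define $R_2(T)$ symmetrically, and let $R(T)=\max\{R_1(T),R_2(T)\}$.

**Definition 3.1.** For a distribution $\mu$ on cells, $\mathrm{gap}(\mu)$ is the larger of
$$\max_F\mathbf E_\mu[u_1(F(i),j)-u_1(i,j)]\quad\text{and}\quad\max_F\mathbf E_\mu[u_2(i,F(j))-u_2(i,j)].$$
We call $\mu$ an *$\epsilon$-correlated equilibrium* if $\mathrm{gap}(\mu)\le\epsilon$.

With exact rewards, $R(T)/T$ equals the gap of the empirical distribution. Huang and Pan state their equilibrium result for a weaker notion that changes one arm at a time. Our lower bounds concern their swap-regret theorem and make no claim about that weaker notion.

## 4 THE HIDDEN-THREAD GAME

Fix integers $b\ge8$, $d\ge1$ and $K\ge48db^d$, and set
$$\eta=\frac1{100bd},\qquad\sigma=10\eta,\qquad\kappa=3\eta^{-2}.$$
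We define a random game, which is drawn once before play begins.

### 4.1 ARMS AND SECRETS

**Public structure.** Take a complete $b$-ary tree whose root $\star$ has height $d$ and whose leaves have height $0$. The children of each internal node are arranged on a cycle, and one of them is designated the *first* child. We write $v^+$ for the sibling that follows $v$ on the cycle.

Each agent has a start arm $o$. A node $v$ of height $h$ has a class $A_v$ of rows and three classes $B_v,E_v,Z_v$ of columns, each of size $b^h$. An internal node also has a row $x_v$ and a column $y_v$. All these arms are distinct, and they number at most $8db^d\le K/2$ per agent. The remaining arms are called *blank*.

Define the *entry columns* $I_v$ as follows. We set $I_\star=\{o\}$. For $v\ne\star$, the set $I_{v^+}$ consists of $E_v$, together with $y_p$ if $v^+$ is the first child of $p$. For internal $v$, let
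$$P_v=A_v\cup\{x_v\}\cup\bigcup_{v'\text{ child of }v}A_{v'}.$$

**Secrets.** The following choices are uniform and independent.

1. Each node marks four arms: $\alpha_v\in A_v$, $\beta_v\in B_v$, $e_v\in E_v$ and $z_v\in Z_v$.
2. Each internal node chooses one of its $b$ children as its *last* child. This may be the first child.
3. The nodes receive disjoint ordered lists of six blank rows each.
4. The nodes receive disjoint ordered lists of six blank columns each.

There are at most $2b^d$ nodes, so the lists use at most $K/4$ arms per agent. A node *owns* its marked arms and the arms on its lists. Let $w_v$ be its first blank row.

For $v\ne\star$ with parent $p$, the *exit column* of $v$ is
$$g_v=\begin{cases}z_p&\text{if $v$ is the last child of $p$},\\ e_v&\text{otherwise.}\end{cases}$$
Joining each internal node to its last child partitions the tree into paths, which we call *threads*.

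### 4.2 REWARDS

Let $U_1^0,U_2^0$ be the sums of the terms in Table 2. Terms 1–7 do not depend on the secrets.

Table 2: The reward terms

| Term | Agent paid | Amount | Cells | Nodes |
|---|---|---|---|---|
| 1 | 2 | $\eta/8$ | all of column $o$ | |
| 2 | 1 | $1/2$ | $(o,o)$ | |
| 3 | 1 | $1$ | $A_v\times I_v$ | all |
| 4 | 1 | $1+\sigma$ | $\{x_v\}\times I_v$ | internal |
| 5 | 2 | $1$ | $\{x_v\}\times B_v$ | internal |
| 6 | 2 | $1+\sigma$ | $(x_v,y_v)$ | internal |
| 7 | 1 | $-\kappa$ | $P_v\times Z_v$ | internal |
| 8 | 1 | $3/\eta$ | $(w_v,\beta_v)$ | internal |
| 9 | 2 | $\kappa$ | $(w_v,z_v)$ | internal |
| 10 | 1 | $-\kappa$ | $(w_v,z_v)$ | internal |
| 11 | 2 | $1$ | $(\alpha_v,\beta_v)$ | all |
| 12 | 2 | $1+\sigma$ | $(\alpha_v,g_v)$ | $v\ne\star$ |
| 13 | 1 | $\kappa$ | $(\alpha_v,z_v)$ | internal |

The terms make the agents chase each other through the tree. From the unmarked arms of $v$ they are led down to its first child, and from the marked arms they are led to its next sibling. From a last child they are led to the parent's column $z_p$, which penalizes the rows of the whole excursion. Only the cell $(\alpha_\star,\beta_\star)$ leads nowhere.

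### 4.3 MASKING

Terms 11–13 lie at the intersection of two known classes, where they are too easy to find. We therefore replace each of them.

Suppose that such a term pays $c$ to agent $n$ when she plays $a$ and her opponent plays $a'$. Take two blank arms $s^+,s^-$ of agent $n$ from the owner of $a'$. Take one blank arm $s$ of the opponent from the owner of $a$. Put
$$\ell=(\mathbf 1_{s^+}-\mathbf 1_{s^-})/\eta,\qquad \ell'=\mathbf 1_s/\eta.$$
Delete the term, and instead pay
$$c\,\big[\ell\otimes\mathbf 1_{a'}+(\mathbf 1_a-\ell)\otimes \ell'\big]\ \text{ to agent }n,\qquad c\,\ell\otimes \ell'\ \text{ to her opponent}.\tag{1}$$
In each product, the first factor is evaluated at agent $n$'s arm and the second at her opponent's arm.

Each use of a blank arm has its own fixed position on the owner's list. A node needs at most six rows: $w_v$, one for term 11, one for its own term 12, one for its last child's term 12, and two for term 13. It needs at most five columns.

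Call the resulting rewards $U_1,U_2$. They are bounded in absolute value by $H=3\eta^{-4}$. The *hidden-thread game* is
$$u_n=\frac12+\frac{U_n}{2H}.$$

## 5 ANALYTICAL RESULTS FOR THE HIDDEN-THREAD GAME

### 5.1 LOWER BOUND WITH EXACT REWARDS

The first lemma says that every approximate equilibrium exposes the root's marked arms.

**Lemma 5.1.** *For every value of the secrets, every $\mu$ with $\mathrm{gap}(\mu)\le\epsilon_0:=2^{-14}\eta^9$ satisfies $\mu(\alpha_\star,\beta_\star)\ge\eta^2/16$.*

*Proof Sketch.* We give each agent a randomized swap function, such that the sum of the two gains is positive at every cell other than $(\alpha_\star,\beta_\star)$. Masking leaves this sum unchanged. The full proof is in Appendix A. □

Let $D_v$ be the set of cells whose row and column are both owned by $v$, with at least one of them blank. For internal $v$, let $D'_v$ be the set of cells formed by a blank row of $v$ and a blank column of its last child. For leaves, let $D'_v=\emptyset$. These sets are pairwise disjoint. A query *hits* $v$ if it lies in $D_v\cup D_v'$.

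**Lemma 5.2.** *A learner making $q$ exact queries hits a node of the root's thread with probability at most $448\,(4/b)^d\,q/K$.*

*Proof Sketch.* A direct hit at height $h$ costs about $Kb^h$ queries. The alternative is to discover the thread through the node's last child, which requires trying about $b$ children. The full proof is in Appendix B. □

**Theorem 5.3.** *Let $b\ge8$, $d\ge1$ and $K\ge48db^d$. A learner making $q$ exact queries to the hidden-thread game outputs an $\epsilon_0$-correlated equilibrium with probability at most*
$$448\,(4/b)^d\big(q/K+16\eta^{-2}\big).\tag{2}$$

*Proof.* After the learner outputs $\mu$, query every cell in each row of $\mu$-probability at least $\eta^2/16$. This takes at most $16\eta^{-2}K$ further queries. If $\mathrm{gap}(\mu)\le\epsilon_0$, Lemma 5.1 shows that row $\alpha_\star$ is scanned, so the root is hit. Now apply Lemma 5.2. □

Below, $\xi_K=K^{-C/\log\log K}$ for a sufficiently large absolute constant $C$, and logarithms are natural.

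**Corollary 5.4.** *Assume exact rewards.*

*(i) Let $K$ be sufficiently large and $1\le T\le\xi_KK^2$. For every learner there is a $K\times K$ game in which, with probability $1-O(1/\log K)$, its output after $T$ rounds has gap greater than $1/\log^{18}K$. In particular, for every learner there is a game in which $R(T)>T/\log^{18}K$ with this probability.*

*(ii) There are absolute constants $c_1,c_2>0$ such that, for all sufficiently small $\epsilon$ and all $K\ge2^{c_1\epsilon^{-1/9}}$, finding an $\epsilon$-correlated equilibrium of every $K\times K$ game with probability at least $1/2$ requires $K2^{c_2\epsilon^{-1/9}}$ queries.*

*Proof.* (i) Take $b=\lceil\log K\rceil$ and the largest $d$ with $48db^d\le K$. Then $d\le\log K/\log\log K$ and $b^d>K/(48(d+1)b)$. For large $K$ it follows that $\epsilon_0\ge1/\log^{18}K$ and
$$q_0:=\big\lfloor K(b/4)^d/\log K\big\rfloor=K^{2-O(1/\log\log K)}.$$
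For $q\le q_0$, the bound (2) is $O(1/\log K)$. Averaging over the secrets gives a fixed game with the same bound. For the regret statement, let the output be the empirical distribution.

(ii) Take $b=8$ and the largest $d$ with $\epsilon_0\ge\epsilon$, so that $d=\Theta(\epsilon^{-1/9})$. For $q\le K2^d/1000$, the bound (2) is at most $0.448+O(d^22^{-d})<1/2$. □

At $T=\lfloor\xi_KK^2\rfloor$, part (i) gives $R(T)\ge K^{1-o(1)}\sqrt T$. More generally, a guarantee $R(T)\le K^{a}T^{1-c}\,\mathrm{polylog}(KT)$ for all games and horizons is possible only if $a\ge2c$.

With exact rewards, some restriction on the horizon is necessary. A learner can read the game in $K^2$ rounds and then play a rounded correlated equilibrium, for a total regret of $O(K^2)$.

### 5.2 LOWER BOUND WITH BERNOULLI REWARDS

With noise, the lower bound persists at all longer horizons.

**Theorem 5.5.** *Assume Bernoulli rewards, let $K$ be sufficiently large, and fix a learner and a horizon $T$. For each statement below there is a $K\times K$ game in which it holds with probability $1-O(1/\log K)$.*

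*(i) The learner's output has gap at least $\xi_K\min\{1,K/\sqrt T\}$.*

*(ii) If $T\ge K^{3/2}$, then $R(T)\ge\xi_K\min\{T,K\sqrt T\}$.*

*In particular, for $\epsilon<\xi_K$, learning an $\epsilon$-correlated equilibrium of every game with probability at least $1/2$ requires $\xi_K^2K^2/\epsilon^2$ rounds.*

*Proof.* Use $b,d,q_0$ from the proof of Corollary 5.4(i), and set
$$m=\lceil T/K^2\rceil,\qquad\gamma=\frac{q_0}{K^2\log K},\qquad\Delta=\frac{\gamma}{8\sqrt m}.$$
Let the mean rewards be $\frac12+2\Delta(u_n-\frac12)$, where $u$ is the hidden-thread game. This multiplies every gap by $2\Delta$. We will simulate the learner with few exact queries to $u$.

For $p\in[\frac12-\Delta,\frac12+\Delta]^2$, let $\mathbf P_p$ be the law of $m$ independent reward pairs with means $p$. Let $\nu=\min_p\mathbf P_p$ pointwise, and let $|\nu|$ be its total mass. The probability of each outcome is log-concave in $p$, so the minimum is attained at one of the four corners.

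Each corner law has KL divergence at most $8m\Delta^2$ from the central law $\mathbf P_{(1/2,1/2)}$. By Pinsker's inequality, its total variation distance from the central law is at most $2\Delta\sqrt m$. Summing over the corners gives $1-|\nu|\le8\Delta\sqrt m=\gamma$.

Generate the samples of each cell in blocks of $m$, as they are needed. With probability $|\nu|$, draw the block from $\nu/|\nu|$, which needs no query. Otherwise query the cell exactly, compute its means $p$, and draw the block from $(\mathbf P_p-\nu)/(1-|\nu|)$. Every block then has the correct law.

At most $K^2+T/m\le2K^2$ blocks are generated, so the expected number of exact queries is at most $2q_0/\log K$. Abort if more than $q_0$ are needed. By Markov's inequality, this happens with probability at most $2/\log K$. By Theorem 5.3, with probability $1-O(1/\log K)$ the output has gap greater than
$$2\Delta\epsilon_0\ge K^{-O(1/\log\log K)}\min\{1,K/\sqrt T\}.$$
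Averaging over the secrets proves (i).

For (ii), apply this to the empirical distribution. For a fixed agent and swap function, the difference between the realized gain and the gain under the mean rewards is a martingale with increments bounded by $2$. By Azuma's inequality and a union bound, all $2K^K$ such differences are at most $4\sqrt{TK\log K}$ in absolute value, except with probability $4K^{-K}$. For $T\ge K^{3/2}$, this error is at most
$$4K^{-1/4}\sqrt{\log K}\,\min\{T,K\sqrt T\},$$
which is less than $\Delta\epsilon_0T$ for large $K$. Hence $R(T)\ge\Delta\epsilon_0T$. □

## 6 CONCLUSION

The factor $K$ in the swap-regret bound of Huang and Pan [2023] is optimal up to $K^{o(1)}$, even for two fully cooperating agents in a fixed game. This holds at a horizon $K^{2-o(1)}$ with exact rewards, and at every horizon $T\ge K^2$ with Bernoulli rewards.

It remains open whether the loss $K^{O(1/\log\log K)}$ can be made polylogarithmic. We have also not optimized the exponent $1/9$ in Corollary 5.4(ii), for which the known upper bound has exponent $1$.

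## A PROOF OF LEMMA 5.1

Fix the secrets. We define rates $r(a,a')\ge0$ between arms of the same agent, with totals $\theta(a)=\sum_{a'}r(a,a')$. The rates are used only in the analysis, and the rewards do not depend on them.

**Ranks.** Give the start arms rank $0$ and the root rank $1$. If $v$ has rank $k$, list its children in cyclic order so that the last child comes at the end, and give them ranks $k+1,\dots,k+b$. The classes of $v$ and the arms $x_v,y_v$ inherit the rank of $v$.

For a row $i$ and a column $j$ of rank $k$, set
$$\rho(i)=2-8\sigma k,\qquad\rho(j)=2-8\sigma k-4\sigma.$$
Ranks are at most $bd+1$, so these numbers lie in $[1,2]$. For every $\rho\in[1,2]$ we have
$$(1+\sigma)\rho\ge\rho+\sigma,\qquad\rho+4\sigma\ge(1+\sigma)(\rho+\sigma).\tag{3}$$

**Rates.** The following *main edges* $a\to a'$ have rate $\rho(a)$.

- The edges $o\to\alpha_\star$ and $o\to\beta_\star$.
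- For internal $v$, an edge from each row of $A_v\setminus\{\alpha_v\}$ to $x_v$, and from each column of $B_v\setminus\{\beta_v\}$ to $y_v$.
- For internal $v$ with first child $v'$, the edges $x_v\to\alpha_{v'}$ and $y_v\to\beta_{v'}$.
- For $v\ne\star$, the edge $\beta_v\to g_v$.
- For $v\neq\star$ that is not a last child, the edges $\alpha_v\to\alpha_{v^+}$ and $e_v\to\beta_{v^+}$.

For internal $v$, add the *side edges* $x_v\to w_v$ and $\beta_v\to z_v$, each of rate $\eta$.

Call a column a *decoy* if it lies in some $E_v$ or $Z_v$ and is not the exit column of any node. We prescribe the totals
$$\theta(a)=\begin{cases}\rho(a)+\sigma&\text{if $a$ has an outgoing main edge},\\ \Lambda:=80\eta^{-3}&\text{if $a$ is a decoy},\\ 1&\text{otherwise.}\end{cases}$$
For each masked term, in the notation of (1), add *mask edges* with rates
$$r(\cdot,s^+)=\eta\,r(\cdot,a),\qquad r(a,s^-)=\eta\,\theta(a),\qquad r(a',s)=\eta.$$

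The side and mask edges leaving any arm have total rate at most $7\eta$. The largest cases are $\alpha_v$, with at most $\eta+\eta+3\eta+2\eta$, and $\beta_v$, with at most $\eta+3\eta+2\eta+\eta^2$. Put the rest of $\theta(a)$ on the edge $a\to o$, which is a loop when $a=o$. Then $r(a,o)\ge\eta$ for every arm. Blank arms and decoys send their whole rate to $o$.

Define
$$Qf(a)=\sum_{a'}r(a,a')f(a')-\theta(a)f(a),$$
and let $Q_n$ denote this operator acting on agent $n$'s coordinate. We will show that $G=Q_1U_1+Q_2U_2$ satisfies, at every cell,
$$G\ge\eta^2/8-\mathbf 1_{(\alpha_\star,\beta_\star)}.\tag{4}$$

**Masking does not change $G$.** The mask rates give $Q\ell=Q\mathbf 1_a-\ell$ and $Q\ell'=\mathbf 1_{a'}-\ell'$. The contribution of (1) to $G$, divided by $c$, is therefore
$$(Q\mathbf 1_a-\ell)\otimes\mathbf 1_{a'}+\ell\otimes \ell'+\ell\otimes(\mathbf 1_{a'}-\ell')=Q\mathbf 1_a\otimes\mathbf 1_{a'}.$$
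This is also the contribution of the deleted term divided by $c$. Hence $G=Q_1U_1^0+Q_2U_2^0$, and we may work with Table 2.

**Decoy columns.** In a decoy column, $U_2^0=0$, so $Q_2U_2^0=\Lambda\eta/8=10\eta^{-2}$. The values of $U_1^0$ in that column lie in an interval of length $\kappa$, and every row has $\theta\le3$. Thus $Q_1U_1^0\ge-9\eta^{-2}$, and (4) holds. From now on we consider only columns that are not decoys.

**The penalty.** In column $z_v$, terms 7, 10 and 13 add up to $-\kappa\mathbf 1_{S_v}$, where
$$S_v=(P_v\setminus\{\alpha_v\})\cup\{w_v\}.$$
No edge enters $S_v$ from outside, so these three terms together contribute nonnegatively to $G$ everywhere. They contribute exactly $\kappa$ at $(w_v,z_v)$, and also at $(\alpha_{v'},z_v)$ for the last child $v'$ of $v$. Indeed, both rows have total rate $1$, and all of it leaves $S_v$.

**The other terms.** Every remaining term has a positive amount $c$. At each of its own cells it contributes a *charge* $-c\,\theta(a)$, where $a$ is the paid agent's arm. At each cell from which that agent has an edge into one of the term's cells, it contributes a nonnegative *credit*, equal to $c$ times the rate of the edge.

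Term 1 gives a credit of at least $\eta^2/8$ at every cell. We set this credit aside. Table 3 lists every charge, except that of term 11 at the root, together with a credit at the same cell that covers it. No credit is used twice.

Table 3: Charges and the credits that cover them

| Term | Cell | Size of charge, at most | Covered by | Credit, at least |
|---|---|---|---|---|
| 1 | $(i,o)$ | $3\eta/8$ | term 2 | $\eta/2$ |
| 2 | $(o,o)$ | $3/2$ | term 3 of $\star$ | $2$ |
| 3 | $(i,j)$, $i\in A_v\setminus\{\alpha_v\}$, $j\in I_v$ | $\rho(i)+\sigma$ | term 4 | $(1+\sigma)\rho(i)$ |
| 3 | $(\alpha_v,j)$, $j\in I_v$ | $\rho(\alpha_v)+\sigma$ | term 11 | $\rho(j)$ |
| 4 | $(x_v,j)$, $j\in I_v$ | $(1+\sigma)(\rho(x_v)+\sigma)$ | term 5 | $\rho(j)$ |
| 5 | $(x_v,j)$, $j\in B_v\setminus\{\beta_v\}$ | $\rho(j)+\sigma$ | term 6 | $(1+\sigma)\rho(j)$ |
| 5 | $(x_v,\beta_v)$ | $3$ | term 8 | $3$ |
| 6 | $(x_v,y_v)$ | $(1+\sigma)(\rho(y_v)+\sigma)$ | term 3 of the first child | $\rho(x_v)$ |
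| 8 | $(w_v,\beta_v)$ | $3/\eta$ | term 9 | $\kappa\eta=3/\eta$ |
| 9 | $(w_v,z_v)$ | $\kappa$ | penalty of $v$ | $\kappa$ |
| 11 | $(\alpha_v,\beta_v)$, $v\ne\star$ | $\rho(\beta_v)+\sigma$ | term 12 | $(1+\sigma)\rho(\beta_v)$ |
| 12 | $(\alpha_v,e_v)$, $v$ not last | $(1+\sigma)(\rho(e_v)+\sigma)$ | term 3 of $v^+$ | $\rho(\alpha_v)$ |
| 12 | $(\alpha_v,z_p)$, $v$ last child of $p$ | $1+\sigma$ | penalty of $p$ | $\kappa$ |

The comparisons follow from (3) and three observations.

- A non-decoy column $j\in I_v$ has a main edge to $\beta_v$ and has smaller rank than $v$. Hence $\rho(j)\ge\rho(\alpha_v)+4\sigma$, and $\rho(\alpha_v)=\rho(x_v)$ when $v$ is internal.
- The value of $\rho$ on a row exceeds its value on a column of the same rank by $4\sigma$.
- For a leaf, $A_v\setminus\{\alpha_v\}$ is empty, so the third line of the table is needed only where term 4 exists.

The one uncovered charge is at $(\alpha_\star,\beta_\star)$ and has size $\theta(\beta_\star)=1$. This proves (4).

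**From $G$ to the gap.** The matrix $\mathrm{Id}+Q_n/\Lambda$ is stochastic, so it is an average of swap functions. Since $U_n=2H(u_n-\frac12)$, we obtain
$$\mathbf E_\mu G\le4H\Lambda\,\mathrm{gap}(\mu)=960\,\eta^{-7}\,\mathrm{gap}(\mu).$$
If $\mathrm{gap}(\mu)\le2^{-14}\eta^9$, the right-hand side is at most $\eta^2/16$. Taking expectations in (4) then gives $\mu(\alpha_\star,\beta_\star)\ge\eta^2/16$. □

## B PROOF OF LEMMA 5.2

Fix the learner's random bits. By Table 2 and (1), the rewards outside all the sets $D_v\cup D'_v$ do not depend on the secrets. The rewards on $D_v\cup D'_v$ are determined by the thread of $v$ and the arms its nodes own.

We may therefore strengthen the feedback as follows. The first time a query hits a node of some thread, that thread is *opened*: the learner is told its nodes, their marked arms and their lists. All other queries return nothing. The learner can compute every queried reward from this feedback.

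Let $O_v$ be the event that the thread of $v$ is opened by a hit at $v$ or at a descendant of $v$. Let $N_h$ be the sum of $\Pr(O_v)$ over the nodes of height $h$, with $N_{-1}=0$. We must bound $N_d=\Pr(O_\star)$.

**Step 1: direct hits.** Put $\lambda=24/K$. Given the secrets of all other nodes, each list of $v$ is uniform over a pool of at least $K/4$ blank arms. A fixed blank arm is therefore on the list with probability at most $\lambda$.

If $v$ has height $h$, a fixed cell $\zeta$ thus lies in $D_v$ with conditional probability at most
$$p_v(\zeta)=\lambda^2+\lambda b^{-h}\,\mathbf 1[\text{one arm of $\zeta$ is blank and the other is in a class of $v$}].$$
The classes are disjoint and $\lambda b^d\le1$, so
$$\sum_{v\text{ of height }h}p_v(\zeta)\le\lambda^2b^{d-h}+\lambda b^{-h}\le2\lambda b^{-h}.\tag{5}$$

**Step 2: cells shared by two nodes.** For internal $v$, condition on all secrets except the blank rows of $v$ and the blank columns of its last child. Consider the run in which the thread of $v$ is never reported. Its queries do not depend on these two lists, and each lies in $D'_v$ with probability at most $\lambda^2$. The real run makes the same queries up to and including the one that opens the thread. Hence the thread is opened through $D'_v$ with probability at most $q\lambda^2$.

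For any node $v$, let $M_v$ be the event that its thread is opened through $D'_v$, or through $D'_p$ for its parent $p$. Then
$$\Pr(M_v)\le2q\lambda^2.\tag{6}$$

**Step 3: one node.** Let $\zeta_1,\dots,\zeta_q$ be the real queries, and put
$$W_v=\sum_{t=1}^qp_v(\zeta_t)+\frac1b\sum_{v'\text{ child of }v}\mathbf 1[O_{v'}].$$
We claim that
$$\Pr(O_v)\le4\,\mathbf E W_v+3\Pr(M_v).\tag{7}$$

Condition on all secrets except the arms owned by $v$ and the choice of its last child. Define a *reference run* by three changes to the feedback.

- Hits on cells containing an arm owned by $v$ are not reported.
- Every child of $v$ is treated as the top node of its thread.
- The run ends at the first remaining hit on an ancestor of $v$ in the thread of $v$.

The reference run is determined by the conditioning. Give its round $t$ the weight $\omega_t$, equal to $p_v$ of the query, plus $1/b$ if that round opens the thread of a child of $v$. Let $\omega=\sum_t\omega_t$.

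Call round $t$ *decisive* if its query lies in $D_v$, or if it opens the thread of the last child of $v$. Round $t$ is decisive with conditional probability at most $\omega_t$.

Outside $M_v$, the real run makes the same queries as the reference run up to and including the first decisive round. If no round is decisive, it does so until the reference run ends, and $O_v$ does not occur. Consequently,
$$\Pr(O_v)\le\min\{\omega,1\}+\Pr(M_v).\tag{8}$$

Now take the longest initial segment of the reference run whose weight is at most $1/2$. With probability at least $1/2$, it contains no decisive round. In that case, outside $M_v$, the real run performs this segment and also the next reference round, if there is one. Every child $v'$ whose thread is opened in these rounds satisfies $O_{v'}$. Hence $W_v\ge\min\{\omega,\frac12\}\ge\frac12\min\{\omega,1\}$ on this event, and so
$$\mathbf EW_v\ge\tfrac14\min\{\omega,1\}-\tfrac12\Pr(M_v).$$
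Combining this with (8) and averaging over the conditioning proves (7).

**Step 4: summing over the tree.** Sum (7) over the $b^{d-h}$ nodes of height $h$. By (5), (6) and $\lambda b^d\le1$,
$$N_h\le\frac4bN_{h-1}+8q\lambda b^{-h}+6q\lambda^2b^{d-h}\le\frac4bN_{h-1}+14q\lambda b^{-h}.$$
Thus $b^hN_h\le4\,b^{h-1}N_{h-1}+336\,q/K$. Iterating from $h=0$ to $h=d$ gives
$$b^dN_d\le336\,\frac qK\sum_{h=0}^d4^h\le448\cdot4^d\,\frac qK,$$
which is the claimed bound. □
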